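# Easy Successes Are Enough: Provable Reward–Policy Co-Evolution under Coverage of Correct Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A process reward model (PRM) is most useful on problems that the generator almost never solves unaided. On those problems, outcome labels carry almost no signal. Jia et al. (2026) showed that outcomes determine step correctness when correct steps occur often enough in successful trajectories. They left open whether such a PRM can co-evolve with a policy without being exploited.

We prove that it can, with no labels on the hard problems. We assume exact outcome labels, a class of VC dimension $d$ that contains the true verifier, and a generator that solves most hard tasks when guided by that verifier. We also assume that these guided solutions are covered, within a factor $M$, by successes on easy tasks. The generator's errors need not be covered. Then $\tilde O(Md/\varepsilon)$ outcome labels on easy tasks suffice to solve all but an $O(\varepsilon)$ fraction of a batch of $\tilde O(d/\varepsilon)$ hard tasks. Neither count depends on the reasoning length $N$ except through $M$, and the algorithm makes polynomially many calls to a weighted classification oracle.

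In the worst case, the label count is optimal up to logarithms, and every learner with a polynomial budget needs $\Omega(N/\log N)$ rounds of co-evolution. Ours uses $O(N/\varepsilon)$. For finite classes, we also determine the worst-case label cost when only a fraction of the proposed steps is covered.

## 1 Introduction

Suppose a generator proposes a correct next step with probability $\rho$. It completes an $N$-step problem with probability $\rho^N$, while a perfect step verifier lets it finish after about $N/\rho$ proposals. This exponential gain is a main reason to want a PRM. We ask whether it is available without step labels.

The closest guarantees are of two kinds.

- ***Outcome supervision** on a fixed distribution.* Jia et al. (2026) treat a trajectory as a bag of prefixes that is wrong exactly when one prefix is wrong. They prove that a pooled loss is Bayes consistent under an $M$-Assumption. The result concerns the training distribution, whereas guided search reaches prefixes that the unaided generator almost never produces.
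- ***Process supervision** on the search distribution.* Balcan et al. (2026) obtain the exponential gain. Their learner consults an expert, or a complete list of correct traces, to find the first error in its own attempts.

Removing the expert creates a circular problem. The PRM must reject errors that appear only after a long correct prefix, and reaching that prefix already requires a good PRM. Outcome labels on the hard tasks do not resolve this, because nearly every attempt fails.

Our approach is to train the PRM to flag *whatever the policy currently produces*, subject to accepting the successes on easy tasks. It can flag the policy's wrong outputs, since the true verifier does. It cannot flag many of the correct solutions, since these are covered by the easy successes. This asymmetry replaces the missing labels.

We make three contributions.

- **Conceptually**, we show that co-evolution needs coverage of correct steps only. The errors made on hard tasks may be unlike anything in the labeled data.
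- **Algorithmically**, under realizability and coverage, we reproduce search with a perfect verifier for every VC class, oracle-efficiently and with no additional horizon factor in the sample size (Theorem 3.1). For finite classes, a second algorithm needs only a $\rho$ fraction of the proposals to be covered (Theorem 3.3).
- **In the other direction**, we prove matching worst-case label bounds (Theorem 5.1). We also show that a frozen or rarely updated PRM can need exponentially many samples, even when trained on true step labels (Theorem 5.2).

## 2 Preliminaries

### 2.1 Process Reward Model

**Prefixes.** A prefix is a question followed by reasoning steps. It is *complete*, and is called a trajectory, if it ends in a final answer. Completeness is observable and occurs within $N$ steps.

The label $y(x)\in\{0,1\}$ equals $1$ when the prefix $x$ contains an error. Following the Weakest Link principle, the outcome label of a trajectory $\tau$ is $y(\tau)$. Appendix B allows random label noise.

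**Verifiers.** A verifier is a binary function on prefixes that is $0$ on bare questions and does not decrease when a prefix is extended. It *flags* $x$ if its value there is $1$. We are given a class $\mathcal H$ of verifiers, and **we assume throughout that $y\in\mathcal H$**. A PRM $p$ is a convex combination of verifiers. We make the usual measurability assumptions.

**Oracle.** Given finitely many prefixes with real weights $w(x)$, the weighted classification oracle returns an $h\in\mathcal H$ maximizing $\sum_x w(x)h(x)$.

### 2.2 Source and Target Tasks

**Source.** The learner receives $m$ independent trajectories from a distribution $\mathbb P$, with their outcome labels. These are the easy tasks. The false-alarm rate of $h$ is
$$\mathrm{FA}(h)=\mathbb P\big(y(\tau)=0,\ h(\tau)=1\big).$$
Let $V\subseteq\mathcal H$ be the set of verifiers that flag no successful trajectory in the sample. Then $y\in V$.

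**Target.** A target task consists of a question and a generator. The learner sees the question and may call the generator at any incomplete prefix produced so far. Given the task, calls return independent samples of the next step. A task is *solved* if the learner outputs a correct trajectory assembled from these proposals. Tasks are i.i.d. and unlabeled unless stated otherwise.

**Ideal solution.** Fix $K\ge1$. Starting from the question, draw $K$ proposals, keep the first correct one, and repeat. If this reaches a complete prefix, we call that prefix the *ideal solution*. Let $\mathbb Q$ be its law, which may have total mass below $1$.

If proposals from correct prefixes are correct with probability at least $\rho$, then $K\ge\rho^{-1}\ln(N/\varepsilon)$ gives total mass at least $1-\varepsilon$.

## 3 Analysis

### 3.1 Coverage of Correct Steps

**Assumption 3.1 ($(M,\eta)$-coverage).** For some $M\ge1$ and $\eta\in[0,1]$, there is a set $G$ of trajectories with $\mathbb Q(G)\ge1-\eta$ such that
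$$\mathbb Q\big(\tau\in G,\ h(\tau)=1\big)\le M\cdot\mathrm{FA}(h)\qquad\text{for all }h\in\mathcal H.$$

The learner does not know $G$. This is a transfer version of the $M$-Assumption of Jia et al. Their assumption compares how often a set of correct instances meets failed and successful trajectories. Ours replaces the failed trajectories by ideal target solutions, and tests only the sets defined by $\mathcal H$.

For example, let each verifier be a list of forbidden step types. Suppose source tasks have one step and succeed with probability $\rho$. Suppose also that each correct target proposal has the same type distribution as a correct source step. A union bound gives $M=N/\rho$, although the unaided pass rate may be $\rho^N$. The wrong target proposals are arbitrary.

Coverage does not make the source sample sufficient. A member of $V$ may accept every target error. Rejecting whatever any member of $V$ flags may reject every ideal solution. Committing to one depth at a time may lose a fraction of the tasks at each of the $N$ depths.

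### 3.2 Theoretical Analysis

Let $\varepsilon,\delta\in(0,1/2)$. Put $D=d\ln(M/\varepsilon)+\ln(1/\delta)$ if $\mathcal H$ has VC dimension $d\ge1$. For finite $\mathcal H$, one may instead take $D=\ln(|\mathcal H|/\delta)$. The letter $C$ denotes a sufficiently large absolute constant.

**Theorem 3.1 (Co-evolution without target labels).** *Let Assumption 3.1 hold. Run Algorithm 1 on $m$ source examples and $n$ unlabeled target tasks, where*
$$m\ge CM\,\frac{(\varepsilon+\eta)D}{\varepsilon^2},\qquad n\ge C\,\frac{(\varepsilon+\eta)D}{\varepsilon^2}.$$
*With probability at least $1-\delta$:*

1. *it outputs the ideal solution on at least $(1-\eta-\varepsilon)n$ tasks;*
2. *it outputs an erroneous trajectory on at most $\varepsilon n$ tasks.*

*It uses $\lceil4N/\varepsilon\rceil$ rounds of generation, $O(nKN/\varepsilon)$ generator calls, and $O(K^2N^3/\varepsilon^7)$ oracle calls.*

For $\eta\le\varepsilon$, the sample sizes are $O(MD/\varepsilon)$ and $O(D/\varepsilon)$. The second conclusion limits reward hacking on all tasks, including those that are not covered.

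The outputs also yield a verifier for new tasks.

**Corollary 3.2 (A standalone verifier).** *In Theorem 3.1, let $\eta\le\varepsilon$ and multiply the required $n$ by $C\ln(2NK)$. From the outputs one can select $\hat h\in\mathcal H$ such that, with probability at least $1-2\delta$, sampling guided by $\hat h$ returns the ideal solution of a fresh task with probability at least $1-9\varepsilon$.*

### 3.3 Partial Coverage

An ideal solution uses whichever correct steps are proposed first. If many of these are unfamiliar, Assumption 3.1 can fail even when a covered alternative is always available. The next assumption addresses this case.

A *selection rule* builds a path by repeatedly drawing $K$ proposals and choosing one, based on what it has seen.

**Assumption 3.2 (Partial coverage).** Each task has a hidden set of correct prefixes, called *familiar*, with two properties.

1. From every correct incomplete prefix, a proposal gives a familiar prefix with probability at least $\rho$.
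2. For every selection rule and every $h\in\mathcal H$, the probability that $h$ first flags the selected path at a familiar prefix is at most $M\cdot\mathrm{FA}(h)$. This probability includes the draw of the task.

Here tasks arrive in a stream. Their distribution may depend on the past, provided the assumption holds conditionally. In particular, the generator may be retrained against the current PRM.

**Theorem 3.3 (Partial coverage suffices).** *Let $\mathcal H$ be finite and let Assumption 3.2 hold, with*
$$K\ge\frac8\rho\ln\frac N\varepsilon,\qquad m\ge\frac{M}{\rho\varepsilon}\ln\frac{|\mathcal H|}{\delta}.$$
*With probability at least $1-\delta$ over the source sample, for every $n$, the expected number of the first $n$ tasks that Algorithm 2 fails to solve is at most $4\ln|\mathcal H|+15\varepsilon n$.*

All proofs are in Appendix C.

## 4 Method

### 4.1 Co-Evolution on a Batch

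We maintain an explored forest $E$, which initially consists of the $n$ questions. To *expand* a node is to attach $K$ proposals as its ordered children. Repeated prefixes are kept as separate nodes. We regard PRMs as vectors in $\mathbb R^E$ with the Euclidean inner product. Set
$$\gamma=\frac{\varepsilon}{80},\qquad \theta=\frac{\gamma}{\varepsilon+\eta},\qquad \kappa=\frac{\gamma^2n}{4},\qquad R=\Big\lceil\frac{4N}{\varepsilon}\Big\rceil.$$
The *walk* under a PRM $p$ starts at a root and repeatedly moves to the first child $x\in E$ with $p(x)\le\theta$. It stops when there is no such child.

**Algorithm 1.** Repeat the following for $R$ rounds.

1. Take any $p_1\in V$. For $j=1,\dots,J$, where $J=\lceil2|E|/(\gamma^2n)\rceil$:
   - *Policy step.* Walk from each root $i$ under $p_j$, ending at $x_{ij}$.
   - *Reward step.* Let $g_j\in\mathbb R^E$ be the indicator of these $n$ endpoints. Set $p_{j+1}=\mathrm{Refit}(p_j+\gamma g_j,\ p_j)$.
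2. For each task $i$, let $x_i$ be the node that equals $x_{ij}$ for more than half of the $j$, if there is one. Expand $x_i$ if it is incomplete and has no children.

After the last round, output $x_i$ if it exists and is complete. Otherwise abstain on task $i$.

**Refit$(z,p)$.** Find $h\in V$ maximizing $\langle z-p,h\rangle$. If $\langle z-p,h-p\rangle\le\kappa$, return $p$. Otherwise replace $p$ by $p+(\kappa/|E|)(h-p)$ and repeat.

Each maximization over $V$ is one oracle call, in which the source successes receive sufficiently negative weights.

Every walk restarts from the root. A mistaken expansion therefore wastes generator calls but commits the algorithm to nothing. This is why errors do not accumulate with depth.

### 4.2 Co-Evolution on a Stream

**Algorithm 2.** Give each $h\in V$ weight $1$. For each task, let $p(x)$ be the fraction of the current weight that flags $x$, and start at the question.

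1. At an incomplete prefix $x$, draw children $x^1,\dots,x^K$ and put $c_a=p(x^a)-p(x)\ge0$.
2. Pick a child with $c_a=0$ if there is one. Otherwise pick child $a$ with probability proportional to $1/c_a$.
3. If the picked child has $p>1/2$, stop at $x$ and abstain. Otherwise move to it, and output it if it is complete.

When the task ends, double the weight of every verifier that flags the endpoint.

## 5 Lower Bounds

We answer two questions about these guarantees.

- **RQ1**: Could fewer source labels suffice?
- **RQ2**: Could the PRM be trained once and then frozen?

### 5.1 Number of Labels (RQ1)

**Theorem 5.1 (Label lower bounds).** *Let $N\ge16$, $M\ge1$ and $0<\varepsilon\le1/16$. For each statement below, there is a class with $|\mathcal H|=2^N$ and a family of instances of horizon $N$ for which it holds.*

1. *The instances have $(M,N2^{-K})$-coverage for every $K\ge\log_2N$. If $m\le MN/(16\varepsilon)$, every learner leaves an expected fraction at least $\varepsilon$ of the tasks unsolved on some instance. This holds even with $2^{N/2-3}$ outcome labels on target trajectories of its choice.*
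2. *Given $0<\rho\le1/4$, the instances satisfy Assumption 3.2. If $m\le MN/(128\rho\varepsilon)$, every learner making at most $(\varepsilon/2)e^{\rho N/2}$ generator calls leaves an expected fraction at least $\varepsilon/2$ unsolved on some instance. This holds even with backtracking.*

Take $\delta=\varepsilon$ and $|\mathcal H|\ge1/\varepsilon$. These bounds then match, up to constants, the source sample sizes of Theorem 3.1 with $\eta\le\varepsilon$ and of Theorem 3.3. The first class has VC dimension at most $N$, so the VC bound is also tight up to logarithms.

### 5.2 Number of Rounds (RQ2)

An *$R$-round learner* acts as follows. At the start of each round, it assigns a search procedure and a budget of generator calls to each of any number of tasks, old or new. A search may use everything known at the start of the round. It may backtrack and request outcome labels on its own task, but it does not see the other searches of that round.

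Between rounds, the transcripts are pooled and the learner is given **the true label of every generated prefix**.

Training a PRM on independently collected rollouts and then using it for search takes two rounds. This is so whether its labels come from outcomes, Monte Carlo completions or human annotators. Algorithm 1 takes $\lceil4N/\varepsilon\rceil$ rounds and uses none of the extra labels.

**Theorem 5.2 (Repeated updates are necessary).** *Let $R,\ell\ge1$ and $N=R(\ell+1)$. There is a class with $\log_2|\mathcal H|\le2N$ and a family of instances with $(1,N2^{-K})$-coverage for every $K\ge\log_2N$, with the following property. For every $R$-round learner with $m$ source examples and a total budget of $T$ generator calls, on some instance the probability that it ever generates a correct target trajectory is at most*
$$(T+mR)\,2^{-\ell}.$$

A learner with a polynomial budget and constant success probability therefore needs $R=\Omega(N/\log N)$ in the worst case. For fixed $\varepsilon$, the round count of Algorithm 1 is optimal up to a factor $O(\log N)$.

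## 6 Conclusion

If the true verifier is in the class and easy successes cover the ideal solutions, outcome labels on easy tasks deliver the exponential benefit of a perfect step verifier. The learner finds the errors specific to hard tasks by training against its own search. In the worst case, that training must be repeated nearly once per reasoning step.

## Limitations

Realizability and coverage are substantive assumptions, and $M$ may itself grow with $N$. The classification oracle can be computationally hard, and the polynomial in Theorem 3.1 is large. We do not claim oracle efficiency for Algorithm 2 or for the selection step in Corollary 3.2.

We do not show that the dependence on $\eta$ is optimal when $\eta\gg\varepsilon$. The lower bounds use constructed instances. We report no experiments, and our guarantees concern the algorithms above and not the pooled loss of Jia et al.

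## A Related Work

### A.1 Process Reward Models

We take the prefix model, the form of the coverage condition and the co-evolution question from Jia et al. (2026). Jia, Rakhlin and Xie (2025) compare outcome and process supervision for additive rewards under state–action coverage, with polynomial factors in the horizon.

Balcan et al. (2025) show that learning a verifier that rejects *every* wrong trace from random correct traces can require $\Omega(|\mathcal H|)$ examples. We need soundness only on the outputs of our own search.

Balcan et al. (2026) give the closest amplification result. It needs no source coverage, but it uses expert step feedback and a finite online mistake bound. Theorem 3.1 replaces these by coverage and finite VC dimension. They also separate interactive learning from behavior cloning by a factor proportional to the VC dimension. Theorem 5.2 concerns a different resource, the number of rounds, and its gap is exponential.

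Rajaraman et al. (2026) obtain easy-to-hard generalization for semiautomata. They use the Markov structure and an outcome verifier that can be queried on subproblems.

### A.2 Learning from Correct Examples

Playing a policy against all rewards consistent with demonstrations is the idea of apprenticeship learning (Syed and Schapire, 2007). Joshi et al. (2025) obtain fast rates for finite reward classes. Algorithm 2 borrows their device of increasing the weight of hypotheses under which the learner has just erred. Those methods assume a planner or a maximization over complete responses, which here would mean searching an exponentially large tree.

One-step relatives of our problem appear in Goldwasser et al. (2020) and Lee et al. (2025). A related coverage condition for multiple instance learning appears in Doran and Ray (2016).

Our reward step is online gradient descent (Zinkevich, 2003) with approximate Frank–Wolfe projections, in the manner of Garber and Kretzu (2022). Choosing with probability inversely proportional to cost comes from Pitt's (1985) vertex cover algorithm.

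## B Extension to Noisy Outcome Labels

Let $\mathcal H$ be finite. Suppose correct trajectories are always marked successful. Suppose each erroneous trajectory is marked successful with conditional probability at most a known $\sigma\in(0,1)$.

Put $w(h)=0$ if $h$ accepts a trajectory marked as failed. Otherwise put $w(h)=\sigma^{f(h)}$, where $f(h)$ counts the marked successes that $h$ flags. Redefine
$$V=\Big\{h:\ w(h)\ge\frac{\delta}{|\mathcal H|}\max_{h'}w(h')\Big\}.$$

Each example multiplies $w(h)/w(y)$ by a factor. The factor is $1$ if $h$ and $y$ agree, and $\sigma$ on a false alarm. It has conditional mean at most $1$ on a missed error. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\frac{w(h)}{w(y)}\le\frac{|\mathcal H|}{\delta}\,e^{-(1-\sigma)m\,\mathrm{FA}(h)}\qquad\text{for all }h.$$

On this event $y\in V$, and every $h\in V$ has $\mathrm{FA}(h)\le2\ln(|\mathcal H|/\delta)/((1-\sigma)m)$. Our statistical arguments use the source sample only through these two facts. The upper bounds therefore hold with $m$ multiplied by $2/(1-\sigma)$, provided the oracle optimizes over this $V$.

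## C Proof of Theorems

### C.1 Uniform Convergence

We use the following consequence of the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1).

**Lemma C.1.** *Let $\mathcal A$ be a family of events of VC dimension at most $d$, and let $a\in(0,1/2]$. Let $\hat\mu$ be the empirical measure of at least $C(d\ln(1/a)+\ln(1/\delta))/a$ independent samples from $\mu$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies*
$$\mu(A)\le2\hat\mu(A)+a,\qquad \hat\mu(A)\le2\mu(A)+a.$$

For finite $\mathcal A$, Chernoff's bound gives the same conclusion with $C\ln(|\mathcal A|/\delta)/a$ samples.

### C.2 Proof of Theorem 3.1

Sample the whole $K$-ary proposal tree of each task in advance, so that expansions only reveal parts of it. Let $I$ be the set of tasks whose ideal solution $\tau_i$ exists and lies in $G$. Put $b=2\gamma\theta$. Since $\theta\le1/80$, we have $b\le\gamma$.

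**Lemma C.2 (Few ideal solutions can be flagged).** *With probability at least $1-\delta$,*
$$n-|I|\le(\eta+\varepsilon/4)n\qquad\text{and}\qquad\sum_{i\in I}h(\tau_i)\le bn\quad\text{for all }h\in V.\tag{1}$$

*Proof.* The first inequality follows from Bernstein's inequality and the bound on $n$.

For the second, note that $b=\varepsilon^2/(3200(\varepsilon+\eta))$. Apply Lemma C.1 to the source events $\{y(\tau)=0,\ h(\tau)=1\}$ with $a=b/(4M)$. It gives $\mathrm{FA}(h)\le b/(4M)$ for all $h\in V$. By coverage, $\mathbb Q(\tau\in G,\ h(\tau)=1)\le b/4$ for these $h$.

Now apply Lemma C.1 to the target events $\{\tau\in G,\ h(\tau)=1\}$ with $a=b/2$. Their empirical frequencies are at most $b$ for all $h\in V$. Both families have VC dimension at most $d$ and size at most $|\mathcal H|$. Give each of the three estimates failure probability $\delta/3$. ∎

The rest of the argument is deterministic given (1).

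**Lemma C.3 (Reward steps).** *Each call to Refit makes at most $1+16|E|/(\gamma^2n)$ oracle calls and returns a convex combination of members of $V$. In every round,*
$$\frac1J\sum_{j=1}^J\langle g_j,\ y-p_j\rangle\le\gamma n.\tag{2}$$

*Proof.* The endpoints lie in different trees, so $\|g_j\|^2=n$. Let $z=p_j+\gamma g_j$. Refit starts with $\|z-p\|^2=\gamma^2n$. Its step size $\kappa/|E|$ is at most $1$, so $p$ remains a convex combination.

Since $\|h-p\|^2\le|E|$, each step lowers $\|z-p\|^2$ by at least
$$\frac{2\kappa^2}{|E|}-\frac{\kappa^2}{|E|}=\frac{\kappa^2}{|E|}.$$
There are therefore at most $\gamma^2n|E|/\kappa^2=16|E|/(\gamma^2n)$ steps.

Because $y\in V$, the stopping rule gives $\langle z-p_{j+1},\ y-p_{j+1}\rangle\le\kappa$. Hence
$$\|p_{j+1}-y\|^2\le\|z-y\|^2+2\kappa=\|p_j-y\|^2-2\gamma\langle g_j,y-p_j\rangle+\tfrac32\gamma^2n.$$
Sum over $j$ and use $\|p_1-y\|^2\le|E|\le J\gamma^2n/2$. ∎

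For $i\in I$, let $f_i$ be the deepest node of the ideal path that belongs to $E$ at the start of the round.

**Lemma C.4 (Policy steps).** *In every round, $x_i$ is erroneous for at most $\varepsilon n/5$ tasks. Moreover, $x_i=f_i$ for all but at most $\varepsilon n/5$ tasks in $I$.*

*Proof.* Fix $j$. As a mixture of verifiers, $p_j$ is defined and monotone on all prefixes, including unexplored ones. By (1),
$$\sum_{i\in I}p_j(\tau_i)\le bn.\tag{3}$$

Suppose $i\in I$ and $p_j(\tau_i)\le\theta$. Then every node of the ideal path passes the threshold. At an expanded ideal node, the walk takes either the ideal child or an earlier child, and every earlier child is erroneous. Errors persist along the walk, so
$$p_j(\tau_i)\le\theta\quad\Longrightarrow\quad x_{ij}=f_i\ \text{ or }\ y(x_{ij})=1.\tag{4}$$

Every endpoint satisfies $p_j(x_{ij})\le\theta$. If $i\in I$ and $x_{ij}$ is correct, then also $p_j(x_{ij})\le p_j(\tau_i)$. This is immediate when $p_j(\tau_i)>\theta$. Otherwise it follows from (4) and monotonicity.

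Let $W_j$ count the erroneous endpoints. Split the endpoints into the erroneous ones, the correct ones in $I$, and the correct ones outside $I$. By (1) and (3),
$$\langle g_j,y-p_j\rangle\ge(1-\theta)W_j-bn-\theta(\eta+\varepsilon)n\ge\tfrac12W_j-2\gamma n.$$
By (2), the average of $W_j$ over $j$ is at most $6\gamma n$.

By (3), at most $bn/\theta=2\gamma n$ tasks in $I$ have $p_j(\tau_i)>\theta$. Thus (4) shows that the average number of $i\in I$ with $x_{ij}\ne f_i$ is at most $8\gamma n$.

An erroneous majority node contributes at least $1/2$ to the first average. A task in $I$ for which $f_i$ lacks a majority contributes at least $1/2$ to the second. Both counts are therefore at most $16\gamma n=\varepsilon n/5$. ∎

*Proof of Theorem 3.1.* Let $u_r$ count the tasks in $I$ whose node $f_i$ is incomplete at the start of round $r$. The sequence $u_r$ does not increase.

An incomplete $f_i$ has no children in $E$, since expanding it would have revealed the next ideal node. So if $x_i=f_i$, that node is expanded and the depth of $f_i$ increases. By Lemma C.4, the sum of these depths grows by at least $u_r-\varepsilon n/5$ in round $r$. The sum never exceeds $nN$. Hence
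$$u_R\le\frac{\varepsilon n}{5}+\frac{nN}{R}\le\frac{\varepsilon n}{5}+\frac{\varepsilon n}{4}.$$

Apply Lemma C.4 to the last round. The number of tasks without an ideal output is at most
$$(n-|I|)+u_R+\frac{\varepsilon n}5\le(\eta+0.9\,\varepsilon)n,$$
and at most $\varepsilon n/5$ outputs are erroneous.

Each round makes at most $nK$ generator calls, so $|E|\le n(1+KR)$. By Lemma C.3, a round makes $O((KR/\gamma^2)^2)$ oracle calls. Multiplying by $R$ gives the stated counts. ∎

*Proof of Corollary 3.2.* Say that $h$ *reproduces* a path if it accepts each node of the path and flags all earlier siblings of those nodes. Choose $\hat h$ to reproduce as many outputs as possible.

At least $(1-2\varepsilon)n$ outputs are ideal, and $y$ reproduces all of them. So $\hat h$ reproduces at least $(1-2\varepsilon)n$ outputs, of which at least $(1-4\varepsilon)n$ are ideal.

Let $A_h$ be the event that a task has no ideal solution or that $h$ fails to reproduce it. This event depends on $h$ through at most $NK$ prefixes determined by the task's tree. By Sauer's lemma, the family $\{A_h\}$ has VC dimension $O(d\ln(2NK))$. Lemma C.1 with $a=\varepsilon$ bounds the probability of $A_{\hat h}$ by $2\cdot4\varepsilon+\varepsilon$. ∎

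### C.3 Proof of Theorem 3.3

By a union bound, with probability at least $1-\delta$, every $h\in V$ has $\mathrm{FA}(h)\le\rho\varepsilon/M$. Assume this holds, fix a task, and condition on the past.

Call a draw of $K$ children *good* if it is made from a correct prefix and at least $\rho K/2$ children are familiar. By Chernoff's bound, some draw from a correct prefix fails to be good with probability at most $Ne^{-\rho K/8}\le\varepsilon$.

**Lemma C.5 (Cost of good draws).** *Let $S$ be the sum of the picked costs $c_a$ over the good draws of the task. Then $\mathbb E S\le2\varepsilon$.*

*Proof.* Condition on a good draw. If some cost is zero, the draw contributes nothing. Otherwise put $Z=\sum_a1/c_a$. The expected picked cost is $K/Z$, and familiar children contribute at least $\rho K/(2Z)$ to it. Therefore
$$\mathbb E S\le\frac2\rho\,\mathbb E\big[\text{total cost of the picked familiar children}\big].$$

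The cost of a child is the normalized weight of the verifiers that first flag the path there. So the last expectation is a weighted average, over $h\in V$, of the probability that $h$ first flags at a picked familiar prefix.

The algorithm is a selection rule, extended arbitrarily after an abstention. By Assumption 3.2, each of these probabilities is at most $M\cdot\mathrm{FA}(h)\le\rho\varepsilon$. ∎

Let $x$ be the endpoint. If $x$ is correct and all draws were good, then $p(x)\le S$, and abstention forces $S>1/2$. Always $p(x)\le1/2$. Hence
$$\mathbb E\big[p(x)\mathbf 1\{y(x)=0\}\big]\le\tfrac52\varepsilon,\qquad \Pr\big(\text{abstain},\ y(x)=0\big)\le5\varepsilon.\tag{5}$$

Let $L$ count the erroneous endpoints among the first $n$ tasks. The final weight of $y$ is $2^L$. Task $t$ multiplies the total weight by $1+p_t(x_t)\le3/2$, where $p_t$ is its PRM and $x_t$ its endpoint. Thus
$$L\ln2\le\ln|\mathcal H|+L\ln\tfrac32+\sum_{t:\,y(x_t)=0}p_t(x_t).$$
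Since $\ln(4/3)>1/4$, (5) gives $\mathbb EL\le4\ln|\mathcal H|+10\varepsilon n$. Every other failure is an abstention at a correct endpoint, and these add at most $5\varepsilon n$ in expectation. ∎

### C.4 Proof of Theorem 5.1

Index the verifiers by $k\in\{0,1\}^N$, and draw the true index $k^*$ uniformly. It suffices to bound the failure rate on average over $k^*$.

A source example is a successful one-step trajectory displaying a set of indices. Each $k\ne k^*$ belongs to the set independently with probability $\lambda$, and $k^*$ never does. The verifier $h_k$ flags the example exactly when $k$ is in the set. Thus $\mathrm{FA}(h_k)=\lambda$ for $k\ne k^*$. Given the sample, $k^*$ is uniform on $V$.

Both parts use $\lambda\le1/2$ and $\lambda m\le N/4$. Each false index then survives independently with probability
$$(1-\lambda)^m\ge4^{-\lambda m}\ge2^{-N/2}.$$
By Chernoff's bound, with probability at least $1/2$,
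$$|V|\ge2^{N/2-1}\ge8N.\tag{6}$$

Target questions are marked as hard or trivial. A trivial task has one step, which every verifier accepts and which is familiar.

**Part 1.** Let $\lambda=4\varepsilon/M$, and make a task hard with probability $4\varepsilon$. A hard task has $N$ steps, each proposed as a fair bit. The verifier $h_k$ flags a bit string unless it is a prefix of $k$.

An ideal solution exists with probability at least $1-N2^{-K}$. A false verifier flags it with probability at most $4\varepsilon=M\lambda$. So coverage holds.

Questions and proposals are independent of $k^*$. Fix them, the source sample and the learner's randomness. Consider the run in which all of its $L\le2^{N/2-3}$ outcome queries on hard tasks are answered "wrong". The real run agrees with it unless $k^*$ is one of the queried strings.

A given hard task is therefore solved for at most $L+1$ values of $k^*$. Under (6), this has probability at most $1/2$. The failure probability of a task is at least $4\varepsilon\cdot\frac12\cdot\frac12=\varepsilon$.

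**Part 2.** Let $\lambda=32\rho\varepsilon/M$, and make a task hard with probability $8\varepsilon$. Fix a set $\Sigma$ of $2N$ tokens. A hard question displays an independent uniform token $z_k\in\Sigma$ for each $k$. The verifier $h_k$ flags a prefix whose steps include $z_k$.

The generator has a hidden set $F$, which contains each token other than $z_{k^*}$ independently with probability $4\rho$. Let $U$ be the set of tokens used so far. If $|F\setminus U|\ge2\rho N$, the generator proposes a uniform token from $\Sigma\setminus U$. Otherwise it proposes a stop symbol, which completes the trajectory and causes no new flag. A trajectory is also complete after $N$ tokens.

Declare familiar the correct prefixes that end in a token of $F$ or in the stop symbol. From a correct prefix, a proposal is familiar with probability at least $\rho$. A false verifier $h_k$ first flags at a familiar prefix only if the task is hard and $z_k\in F$. This has probability at most $8\varepsilon\cdot4\rho=M\lambda$. So Assumption 3.2 holds.

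For fixed $U$ with $|U|<N$, the count $|F\setminus U|$ dominates $\mathrm{Bin}(N,4\rho)$. It falls below $2\rho N$ with probability at most $e^{-\rho N/2}$. Couple the generator with one that never proposes the stop symbol. Under the latter, the queries are independent of $F$ given the questions and $k^*$. A union bound over the calls shows that the two runs differ with probability at most $\varepsilon/2$.

In the modified run, $k^*$ remains uniform on $V$. An output for a hard task uses half of $\Sigma$, and it is erroneous if it contains $z_{k^*}$. Its conditional failure probability is at least $1/2-\Delta$, where $\Delta$ is the total variation distance between the empirical law of $(z_k)_{k\in V}$ and the uniform law.

Under (6), Cauchy–Schwarz gives $\mathbb E\Delta\le\frac12\sqrt{2N/|V|}\le\frac14$. The failure probability of a task in the real run is therefore at least $8\varepsilon\cdot\frac12\cdot\frac14-\varepsilon/2=\varepsilon/2$. ∎

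### C.5 Proof of Theorem 5.2

**Construction.** Index the verifiers by $k=(k_1,\dots,k_R)$ with $k_r\in\mathbb F_2^{2\ell}$, and draw $k^*$ uniformly.

A target trajectory has $R$ stages. Each stage is a header step $(A,B,v)$ followed by $\ell$ one-bit steps, where $A,B\in\mathbb F_2^{\ell\times2\ell}$ and $v\in\mathbb F_2^\ell$. The verifier $h_k$ flags a prefix if, in some stage $r$, we have $Bk_r=v$ and the bits so far in that stage are not an initial segment of $Ak_r$.

Bits are proposed uniformly. For each prefix at which a header is due, the task fixes one header using fresh randomness, so repeated calls return the same header. The matrix $\binom AB$ is uniform among invertible matrices. In stage $r$, the vector $v$ equals $Bk_r^*$ if the prefix is correct, and is uniform otherwise. Consequently, a generated prefix is correct exactly when its bits in each stage $r$ agree with $Ak_r^*$. Call a prefix with this agreement *on key*.

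A source example is a one-step trajectory displaying independent pairs $(B_r,v_r)$ for $r\le R$. Here $B_r$ is distributed as $B$, and $v_r$ is uniform on $\mathbb F_2^\ell\setminus\{B_rk_r^*\}$. The verifier $h_k$ flags it if $B_rk_r=v_r$ for some $r$. All source examples are successful.

**Coverage.** Every proposal from a correct prefix is correct with probability at least $1/2$, so $\mathbb Q$ has mass at least $1-N2^{-K}$.

Only coordinates with $k_r\ne k_r^*$ can cause false alarms. On the unique correct target path, such a coordinate causes one only if $B(k_r-k_r^*)=0$. This has probability $1/(2^\ell+1)$. On a source example, it causes one with probability
$$\frac{2^\ell}{2^\ell+1}\cdot\frac1{2^\ell-1}\ge\frac1{2^\ell+1}.$$
In both cases the events are independent across $r$. Hence coverage holds with $M=1$.

**A modified experiment.** First replace every source vector $v_r$ by a uniform vector. This changes probabilities by at most $mR2^{-\ell}$ and makes the source sample independent of $k^*$.

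Next sample each header when it is first requested. During round $r$, and for the labels released after it, treat a prefix as correct exactly when it is on key and has fewer than $r$ complete stages. Use this rule both for labels and for sampling headers.

Say that a *breakthrough* occurs if a search in round $r$ generates an on-key prefix that completes stage $r$. Before the first breakthrough, every on-key prefix generated through round $r$ has fewer than $r$ complete stages. The modified rule therefore changes nothing until then. Generating a correct complete trajectory within $R$ rounds requires a breakthrough.

**Probability of a breakthrough.** In the modified experiment, everything known at the start of round $r$ is independent of $k_r^*$, even given $k_1^*,\dots,k_{r-1}^*$. All target outcome labels are "wrong".

A search in round $r$ can learn about $k_r^*$ from at most one header. This is the header that follows the unique on-key prefix of its task ending after $r-1$ stages, and it reveals at most $Bk_r^*$. Since $\binom AB$ is invertible, $Ak_r^*$ is uniform given the search's entire view and the earlier keys.

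Each generator call produces at most one guess for this vector. A search with budget $t$ thus makes a breakthrough with probability at most $t2^{-\ell}$. Summing over all searches gives $T2^{-\ell}$. Adding the cost of modifying the source sample gives $(T+mR)2^{-\ell}$ on average over $k^*$, and hence for some $k^*$. ∎
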